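# Two Hidden Nodes Suffice: Tasks with One Affine Dependency Have No Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hamey proved that a sigmoidal network with two hidden nodes has no regional local minima on the XOR task. This paper proves the same for every task whose $N$ distinct inputs span an affine space of dimension at least $N-2$, with arbitrary targets. From every finite weight configuration, a non-ascending trajectory leads to the optimal error. The width previously known to suffice for such tasks grew linearly with $N$. With a third hidden node, every sublevel set above the optimal error is connected. The hypothesis is sharp: in every dimension, two hidden nodes fail on some task with one more pattern. When the inputs satisfy six independent affine relations, no fixed number of hidden nodes suffices.

**Keywords:** Feedforward nets, Error surface, Local minimum, XOR, Affine dependency

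## 1 Introduction

General results on the absence of local minima in sigmoidal networks call for about one hidden node per training pattern. Hamey (1998) went below this bound for XOR, which has four patterns but needs only two hidden nodes. His proof works through a catalogue of the stationary points of that task, and he asked whether the conclusion extends to other problems.

We show that it follows from a single property of XOR: its inputs satisfy only one affine relation. Any $d+2$ distinct points that affinely span $\mathbb R^d$ share this property.

The paper makes three contributions. Firstly, on every such set of inputs, and for all targets, two hidden nodes exclude regional local minima (theorem 2). This replaces the known sufficient width $d+1$ by 2, and contains Hamey's theorem as one case with $d=2$. Secondly, three hidden nodes make the sublevel sets connected. Thirdly, we establish limits to these results. Neither width can be lowered, two nodes can fail with $d+3$ patterns, and with $d+7$ patterns no width independent of $d$ is enough.

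Sections 2 to 4 give the notation, background and definitions. Section 5 analyses finite weights. Section 6 treats infinite weights and proves the main theorem. The counterexamples are in section 7, and section 8 discusses what remains open.

## 2 Notation

A task has $N\ge2$ distinct inputs $I_1,\dots,I_N$ and targets $t_1,\dots,t_N$. If the affine hull of the inputs has dimension $d$, the *deficiency* of the task is $k=N-1-d$. This is the number of independent affine relations among the inputs. XOR has $k=1$.

The network has $m$ hidden nodes and one output node. Hidden node $j$ receives $x_{ji}=\theta_j+u_j\cdot I_i$ on pattern $i$. The vector $x_j$ ranges over a subspace $V\subseteq\mathbb R^N$ of codimension $k$, which contains the constant vector $\mathbf 1$. Applying functions entrywise, write

$$y_j=\tanh x_j,\qquad h_j=v_jy_j,\qquad z=\phi\mathbf 1+\sum_{j=1}^m h_j .$$

Logistic hidden nodes give the same model after a linear change of weights. Directions of $(\theta_j,u_j)$ that leave $x_j$ unchanged play no part, so we take the weight space to be $\mathcal D=\mathbb R\times(\mathbb R\times V)^m$. The map from weights to $z$ is denoted by $Z$, and $\delta_i$ is the $i$th unit vector.

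The network outputs are $O_i=f_O(z_i)$, where $f_O$ is the identity or the logistic function. In the latter case the targets lie in $[0,1]$. The usual costs are

$$E=\tfrac12\sum_i(O_i-t_i)^2,\qquad L=-\sum_i\bigl[t_i\ln O_i+(1-t_i)\ln(1-O_i)\bigr],$$

with $L$ used only for a logistic output.

When $k=1$ we have $V=\lambda^\perp$ for a nonzero vector $\lambda$ with $\sum_i\lambda_i=0$. Let $S=\{i:\lambda_i\ne0\}$. Since the inputs are distinct, $|S|\ge3$.

## 3 Previous Work

Lisboa and Perantonis (1991) classified the stationary points of XOR, and Hamey (1998) found an escape trajectory for each class. Sprinkhuizen-Kuyper and Boers (1998, 1999) showed that the suboptimal finite stationary points are saddles, while minima in a weaker sense occur at infinite weights. These analyses are specific to XOR.

For arbitrary tasks, the approach of Poston, Lee, Choie, and Kwon (1991) and Yu and Chen (1995) is to make the hidden outputs and the bias span $\mathbb R^N$. This takes $N-1$ hidden nodes. Venturi, Bandeira, and Bruna (2019) obtain non-ascending paths to the optimum for every continuous activation when $m\ge N$. Petzka and Sminchisescu (2021) and Li, Ding, and Sun (2022) treat deep networks with a layer of comparable width. Nguyen (2021) proves connectedness of sublevel sets at width $N+1$ for a class of unbounded activations.

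Narrow networks have been handled for linearly independent inputs (Gori & Tesi, 1992; Nguyen, 2019). In that case $V=\mathbb R^N$, so a node can adjust its response to each pattern separately. One affine relation removes this freedom, and XOR is not covered.

We take from Hamey the definition of local minimum, the extension of weight space by continuity, and the device of moving a node whose output weight is zero. Describing a point set by its affine relations is Gale duality, which plays a similar role for sparse polynomials (Bihan & Sottile, 2007). In section 7 we choose targets by prescribing the residual, as do Li et al. (2022).

## 4 Definition of Local Minimum

**Definitions.** A *trajectory* is a continuous path in $\mathcal D$ that is differentiable except at finitely many points. It is *non-ascending* if the error never increases along it. Following Hamey (1998), a point represents a *regional local minimum* if the errors reachable from it by non-ascending trajectories are bounded away from the infimum of the error.

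A set or function is *definable* if it is definable, with real parameters, in the real field with exponentiation. This structure is o-minimal (Wilkie, 1996). We use three consequences (van den Dries, 1998, chapters 3, 6, 7 and 9).

- **(O1)** A point in the closure of a definable set is the limit of a definable curve in that set. A definable real function of one variable is piecewise monotone and piecewise differentiable.
- **(O2)** A definable set has finitely many components. Any two points of a component are joined within it by a definable path.
- **(O3)** For continuous definable $G:\mathcal D\to\mathbb R$, finitely many points cut $\mathbb R$ into open intervals $J$ with the following property. The set $G^{-1}(J)$ is definably homeomorphic to a product $J\times F$, with $G$ corresponding to projection onto $J$.

**Definition.** A cost $g:\mathbb R^N\to\mathbb R$ is *admissible* if it is continuously differentiable, definable and bounded below, every set $\{g<c\}$ is connected, and every stationary point of $g$ is a global minimum.

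**Remark.** As functions of $z$, both $E$ and $L$ are admissible. Each is convex in $O$, and $z\mapsto O$ is a diffeomorphism onto a convex set.

## 5 The Error Surface at Finite Weights

Until section 6.4 we assume $k=1$ and $m\ge2$. We first show that two nodes can move $z$ in every direction, unless one of them can be switched off without changing $z$.

**Lemma 1** *(Sign Lemma).* Let $a\in\mathbb R^n$, $n\ge2$, have no zero entry, and let $\Phi(u)=\sum_ic_iu_i^2$ with $c_e<0$ for some $e$. Then $\Phi\ge0$ on $a^\perp$ if and only if $c_i>0$ for all $i\ne e$ and $\sum_i a_i^2/c_i\le0$. If these conditions hold and the last inequality is strict, $\Phi$ is positive definite on $a^\perp$.

**Proof.** If $c_i\le0$ for some $i\ne e$, then $\Phi(a_i\delta_e-a_e\delta_i)<0$. Otherwise $\Phi$ is positive on nonzero vectors with $u_e=0$. By the Cauchy–Schwarz inequality, its minimum over $u\in a^\perp$ with $u_e=1$ is

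$$c_e+a_e^2\Big/\sum_{i\ne e}a_i^2/c_i .$$

This is a negative multiple of $\sum_i a_i^2/c_i$. □

**Lemma 2** *(Curvature Lemma).* Let $x,x'\in V$ satisfy $\cosh x_i=K\cosh x'_i$ for all $i\in S$, with $K$ constant. Let $\ell=c\tanh x+c'\tanh x'$, where $c,c'>0$. If $\ell$ is not constant on $S$, then $\sum_i\lambda_i\ell_iu_i^2$ takes both signs as $u$ ranges over $V$.

**Proof.** Restrict all vectors to $S$. Since $\lambda$ may be replaced by $-\lambda$, it suffices to assume that the form is non-negative on $V$ and deduce that $\ell$ is constant.

Call $i$ *exceptional* if $\lambda_i\ell_i<0$. By lemma 1, either no index is exceptional, or there is exactly one exceptional index $e$ and

$$\lambda_i\ell_i>0\quad(i\ne e),\qquad \sum_i\lambda_i/\ell_i\le0. \tag{1}$$

These statements are unchanged if $\lambda$, $x$ and $x'$ are all negated.

By symmetry assume $K\ge1$. Put $\alpha=(x+x')/2$ and $\beta=(x-x')/2$, both of which lie in $V$, and put $P=\tanh\alpha$, $Q=\tanh\beta$. The addition formulas give

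$$P_iQ_i=\gamma:=\frac{K-1}{K+1},\qquad \tanh x=\frac{P+Q}{1+\gamma},\qquad \tanh x'=\frac{P-Q}{1-\gamma}.$$

After positive rescaling, therefore, $\ell=P+BQ$ with $|B|<1$. There are three cases.

**(a) $\gamma=0$.** We may assume $\ell\neq0$. The vectors $\alpha$ and $B\beta$ have disjoint supports. Each is orthogonal to $\lambda$, so each, if nonzero, has an exceptional index in its support. Hence exactly one of them is nonzero, and (1) holds. Thus $\ell$ is a positive multiple of $\tanh s$, where $s\in\{\alpha,\beta,-\beta\}$ has no zero entry.

Assume $s_e>0$, and let $a-b\sigma$ be the tangent line to $\coth\sigma$ at $\sigma=s_e$. Here $a,b>0$. The function $\coth\sigma-a+b\sigma$ is negative for $\sigma<0$, and positive for $\sigma>0$ except at $s_e$. For $i\ne e$, $\lambda_i$ has the sign of $s_i$. Every term on the right of

$$\sum_i\lambda_i\coth s_i=\sum_i\lambda_i(\coth s_i-a+bs_i)$$

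is therefore non-negative. By (1) they all vanish, so $s$ and $\ell$ are constant.

**(b) $\gamma>0$ and $B\ge-\gamma$.** Since $\gamma<|P_i|,|Q_i|<1$, the numbers $\ell_i,\alpha_i,\beta_i$ have the same sign. As $\lambda\cdot\alpha=0$, there is an exceptional index $e$. Assume $\alpha_e>0$.

On the positive quadrant, $\ln\tanh\alpha+\ln\tanh\beta$ is strictly concave with positive partial derivatives. It equals $\ln\gamma$ at each point $(\alpha_i,\beta_i)$ in that quadrant. Its tangent plane at $(\alpha_e,\beta_e)$ gives $a,b>0$ such that $a\alpha_i+b\beta_i-1\ge0$ whenever $\alpha_i>0$, with equality precisely when $(\alpha_i,\beta_i)=(\alpha_e,\beta_e)$. For $\alpha_i<0$ this expression is negative. So every term of

$$\sum_i\lambda_i(a\alpha_i+b\beta_i-1)=0$$

is non-negative. All the points $(\alpha_i,\beta_i)$ therefore coincide.

**(c) $B=-\kappa$ with $0<\gamma<\kappa<1$.** Put $\omega_i=P_i^2\in(\gamma^2,1)$ and $\omega_*=\kappa\gamma$, so that $\ell_i=(\omega_i-\omega_*)/P_i$.

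The ratio $\alpha_i/\beta_i$ is a strictly increasing function of $\omega_i$. If $b_*$ is the value of that function at $\omega_*$, then $\alpha_i-b_*\beta_i$ has the sign of $\ell_i$. If no index is exceptional, $\lambda\cdot(\alpha-b_*\beta)=0$ forces $\ell=0$. We may therefore assume (1).

For $0<a<1$ define, on $0<s<1$,

$$\chi_a(s)=(s-a)\frac{\operatorname{artanh}\sqrt s}{\sqrt s}=-a+\sum_{n\ge1}\Bigl(\frac1{2n-1}-\frac a{2n+1}\Bigr)s^n .$$

All coefficients after the first are positive. Hence $X(\omega)=\chi_{\kappa\gamma}(\omega)$ is strictly convex with positive derivative, and $Y(\omega)=\kappa\chi_{\gamma/\kappa}(\gamma^2/\omega)$ is strictly convex with negative derivative. Both vanish at $\omega_*$. Substitution shows that

$$X(\omega_i)=\ell_i\alpha_i,\qquad Y(\omega_i)=-\ell_i\beta_i .$$

Choose $b>0$ so that $C=X+bY$ has its unique minimum at $\omega_e$. Since $\omega_e\ne\omega_*$, we have $C(\omega_e)<0$. Also $\sum_i(\lambda_i/\ell_i)C(\omega_i)=\lambda\cdot(\alpha-b\beta)=0$. By (1),

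$$0\le\sum_i\frac{\lambda_i}{\ell_i}\bigl(C(\omega_i)-C(\omega_e)\bigr)=-C(\omega_e)\sum_i\frac{\lambda_i}{\ell_i}\le0 .$$

It follows that $(\alpha_i,\beta_i)=\pm(\alpha_e,\beta_e)$ for all $i$. Since $\lambda\cdot\mathbf 1=\lambda\cdot\alpha=0$, the entries of $\lambda$ sum to zero over the indices with the minus sign. By (1) those entries all have one sign. There are consequently no such indices, and $\ell$ is constant. □

Replacing $(v_j,y_j)$ by $(-v_j,-y_j)$ is a symmetry of weight space that preserves $Z$. We use it whenever we assume that a nonzero $v_j$ is positive.

**Lemma 3** *(Openness Lemma).* At a point of $\mathcal D$ with $v_1v_2\ne0$, at least one of the following holds.

(a) Given any neighbourhood of $(x_1,x_2)$ in $V^2$, every sufficiently small change of $(v_1,v_2,z)$ can be realised by moving $(x_1,x_2)$ within that neighbourhood, the remaining weights being fixed.

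(b) A trajectory on which $Z$ is constant leads to a point with $v_2=0$.

**Proof.** Assume $v_1,v_2>0$. Holding $h_1+h_2$ fixed, solve locally for each $x_{1i}$ as a function of $x_{2i}$. Differentiation gives

$$\frac{dx_{1i}}{dx_{2i}}=-\rho_i,\qquad \frac{d^2x_{1i}}{dx_{2i}^2}=2\rho_i(\rho_iy_{1i}+y_{2i}),\qquad \rho_i=\frac{v_2(1-y_{2i}^2)}{v_1(1-y_{1i}^2)} .$$

For $x_2\in V$ let $F(x_2)=\lambda\cdot x_1$. The solution $x_1$ belongs to $V$ precisely when $F=0$, as it does at the given point. Suppose $F$ takes both signs in every ball about that point. In a fixed small ball it still takes both signs after a small change of $(v_1,v_2,z)$, so it still has a zero there. This gives (a).

If $\rho_i$ is not constant on $S$, then $F$ has nonzero gradient on $V$, and (a) holds. Suppose $\rho_i=\rho$ on $S$. Then $\cosh x_{1i}/\cosh x_{2i}$ is constant on $S$. By lemma 2 the Hessian of $F$ is indefinite, so that (a) holds again, unless $\rho y_1+y_2$ equals a constant $c$ on $S$.

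In this last situation each $y_{1i}$, $i\in S$, solves

$$v_2\bigl(1-(c-\rho y)^2\bigr)=\rho v_1(1-y^2).$$

If this is an identity in $y$, then $c=0$, $\rho=1$ and $v_1=v_2$. Thus $x_2=-x_1$ on $S$, and we can scale these entries of both vectors to zero without changing $z$. Otherwise the equation has at most two roots.

In either event $S$ now consists of at most two classes, on each of which $x_1$ and $x_2$ are constant, and $x_1$ distinguishes the classes. From $\lambda\cdot\mathbf 1=\lambda\cdot x_1=0$, the entries of $\lambda$ sum to zero on each class. Every vector that is constant on each class therefore lies in $V$. We may increase $v_1$, with $h_1$ fixed, until it exceeds $\max_i(|h_{1i}|+|h_{2i}|)$. We then decrease $v_2$ to zero with $y_2$ and $h_1+h_2$ fixed. This gives (b). □

## 6 Reasoning with Saturated Nodes

Lemma 3 does not rule out a basin that extends to infinity. We now allow infinite hidden weights and show that they always lead to a way out.

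### 6.1 Extension by Continuity

Let $M=\tanh V$, and let $\overline M$ be its closure in $[-1,1]^N$. Call $y\in[-1,1]^N$ *saturated* if there are $p,q\in S$ with

$$y_p=\operatorname{sgn}\lambda_p,\qquad y_q=-\operatorname{sgn}\lambda_q. \tag{2}$$

Every saturated vector lies in $\overline M$. To see this, approximate its other entries, and let $\lambda_px_p\to\infty$ and $\lambda_qx_q\to-\infty$ with $\lambda\cdot x=0$. Conversely, one term of $\lambda\cdot x=0$ can diverge only if another diverges in the opposite direction. The remaining points of $\overline M$ are thus those with $|y_i|<1$ on $S$ and $\sum_{i\in S}\lambda_i\operatorname{artanh}y_i=0$.

The map $Z$ extends continuously to $\mathcal E=\mathbb R\times(\mathbb R\times\overline M)^m$, in which $\mathcal D$ is dense. Small coordinate boxes in $\mathcal E$ meet $\mathcal D$ in sets that are convex in the variables $\phi,v_j,x_j$. These boxes are therefore connected, so components of open subsets of $\mathcal E$ are open.

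Moreover, *if $U\subseteq\mathcal E$ is open and connected, then $U\cap\mathcal D$ is connected.* Otherwise the closures of the two parts of a separation would cover $U$ and so meet at a point of $U$. The convex trace of a small box about that point would meet both parts, which is impossible.

It is often convenient to prescribe a node's contribution $h$ only up to a constant, which $\phi$ absorbs. Given a *range* $[a,b]$, $a<b$, containing all entries of $h$, put

$$v=\frac{b-a}2,\qquad y=\frac{2h-(a+b)\mathbf 1}{b-a}. \tag{3}$$

If the entries lie in $(a,b)$, then

$$y\in M\iff\Pi_h(a)=\Pi_h(b),\qquad\text{where }\ \Pi_h(s)=\sum_{i\in S}\lambda_i\ln|h_i-s|. \tag{4}$$

**Definitions.** Node $j$ is *finite* if $y_j\in M$, and *idle* if $v_j=0$. It is *anchored at $(p,q)$* if $\lambda_p\lambda_q>0$ and $h_{jp}=-h_{jq}=|v_j|>0$.

An anchored node is saturated. By (3), it can follow any path of non-constant vectors $h$ that have their maximum at $p$ and their minimum at $q$.

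### 6.2 Anchoring Lemma

In the next two lemmas, $W\subseteq\mathbb R^N$ is open and connected, and $U$ is a component of $Z^{-1}(W)$ in $\mathcal E$. Small perturbations stay in $U$, as do all paths along which $Z$ is constant.

**Lemma 4** *(Anchoring Lemma).* At some point of $U$, some node is anchored.

**Proof.** It suffices to find an idle node. Since $|S|\ge3$, there are distinct $p,q$ with $\lambda_p\lambda_q>0$. An idle node can be moved to $y=\delta_p-\delta_q$ and then given a small positive output weight.

**(i) Somewhere in $U$, node 1 or node 2 is idle or saturated.** Suppose not. Take a point of $U\cap\mathcal D$, and assume $v_1,v_2>0$. For each $i\notin S$, move $y_{1i}$ and $y_{2i}$ linearly to their mean with weights $v_1,v_2$. This preserves $z$.

Consider the slice of $\mathcal E$ through the resulting point in which only $v_1$, $v_2$ and the entries of $y_1,y_2$ on $S$ vary, with $v_1+v_2$ fixed. Off $S$, the vector $z$ is constant on this slice. Choose an open ball $B\subset\mathbb R^S$ about $z|_S$ so small that the corresponding vectors $z$ lie in $W$. Let $U'$ consist of the points of $U$ in the slice with $z|_S\in B$, and consider the map

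$$(v_1,z|_S):U'\to\mathbb R\times B .$$

Its image is closed in $\mathbb R\times B$, because $\overline M$ is compact and $U$ is closed in $Z^{-1}(W)$. By our supposition, every point of $U'$ lies in $\mathcal D$, has $v_1v_2\ne0$, and fails alternative (b) of lemma 3. Alternative (a), with only the changes on $S$ retained, shows that the image is open. The image is therefore all of $\mathbb R\times B$. It includes a point with $v_1=0$, a contradiction.

**(ii) Transferring the patterns outside $S$.** We may now assume that node 2 is saturated and $v_2>0$. Take $p,q$ as in (2). If $\lambda_p\lambda_q>0$, the node is anchored. Otherwise $\lambda_p\lambda_q<0$ and $y_{2p}=y_{2q}$. Negating $\phi$, all the $y_j$ and $W$ if necessary, assume that this common value is 1. After a perturbation we may also assume that node 1 is finite, $v_1>0$, and $y_{2i}<1$ for $i\ne p,q$.

Put $\Gamma=v_2(\mathbf 1-y_2)$. Node 2 contributes $-\Gamma$ up to a constant. With a range $[a,0]$ and $a$ sufficiently negative, it can follow any path of vectors $\Gamma\ge0$ with $\Gamma_p=\Gamma_q=0$. We keep $h_1-\Gamma$ fixed, and so keep $z$ fixed. Let $R=\max_i|h_{1i}-\Gamma_i|$.

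If $v_1>R$, we can reduce $\Gamma_i$ to zero for every $i\notin S$, with node 1 compensating. We then raise $a$ to $-\max_i\Gamma_i$. Either node 2 becomes idle, or $y_{2e}=-1$ for some $e\in S$. In the latter case $\lambda_e$ has the sign of $\lambda_p$ or of $\lambda_q$, so node 2 is anchored.

**(iii) Increasing $v_1$.** To bring $v_1$ above $R$, we increase it while adding a correction $\Delta(s)$ to both $h_1$ and $\Gamma$.

- If there are $e,f\in S\setminus\{p,q\}$ with $\lambda_e>0>\lambda_f$, take $\Delta(s)=s\delta_e$ for $s\ge0$ and $\Delta(s)=-s\delta_f$ for $s\le0$.
- Otherwise take $\Delta(s)=s\Gamma$ on $S$ and $\Delta(s)=0$ off $S$.

Here $h_1$ and $\Gamma$ denote the starting values. Node 1 is finite provided that

$$\sum_{i\in S}\lambda_i\operatorname{artanh}\frac{h_{1i}+\Delta_i(s)}{v_1}=0 .$$

In both cases the left side is defined on a bounded open interval of $s$ containing 0. It is strictly monotone there, with opposite infinite limits at the ends. So there is a unique solution $s(v_1)$, which is continuous and starts at 0. The condition $\Gamma+\Delta(s)\ge0$ can fail only in the second case, when $s<-1$. We therefore reach $v_1>R$ and finish by (ii), unless the second case applies and $s$ reaches $-1$.

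**(iv) The remaining case.** Now node 2 is constant on $S$. Also one of $\lambda_p,\lambda_q$, say $\lambda_p$, is opposite in sign to all the other nonzero entries of $\lambda$.

A node that is constant on $S$ can have its range enlarged at will, so node 2 can compensate any given change of node 1 off $S$. Use this to set $h_{1i}=h_{1p}$ for $i\notin S$. If $h_1$ is then constant, $\phi$ can absorb it and node 1 becomes idle.

Otherwise put $D_i=h_{1i}-h_{1p}$. These numbers take both signs, since $x_{1p}$ is a mean, with positive weights, of the other $x_{1i}$, $i\in S$. For $s$ outside $[\min h_1,\max h_1]$ and $\tau=1/(h_{1p}-s)$,

$$\Pi_{h_1}(s)=-\operatorname{sgn}(\lambda_p)\sum_{i\in S}|\lambda_i|\ln(1+\tau D_i).$$

The sum is strictly concave on a bounded interval about $\tau=0$ and tends to $-\infty$ at both ends. By (4), the two ends of node 1's range give a positive and a negative $\tau$ at which the sum has equal values. These lie on opposite sides of its maximum. We can slide them outwards to the ends of the interval, keeping the values equal.

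This shrinks the range to $[\min h_1,\max h_1]$ without changing $z$. Both extremes are attained in $S\setminus\{p\}$, where $\lambda$ has constant sign. Node 1 is therefore anchored. □

### 6.3 Absorption Lemma

An anchored node, with the help of any second node, can absorb arbitrary changes in the rest of the network.

**Lemma 5** *(Absorption Lemma).* Suppose node $j$ is anchored at $(p,q)$ at a point of $U$, and let $l\ne j$. Prescribe $z^*\in W$ and any states in $\mathbb R\times\overline M$ for the nodes other than $j$ and $l$. Then $U$ contains a point with $Z=z^*$ and the prescribed states, at which:

- node $j$ is anchored at $(p,q)$ and node $l$ at $(q,p)$;
- $h_j$ and $h_l$ attain their extremes only at $p$ and $q$;
- $v_j$ has its original sign, as does $v_l$ if it was nonzero.

**Proof.** Perturb node $l$ so that it is finite and not idle, and assume $v_j,v_l>0$. Replace $x_l$ by

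$$x_l-s\,\delta_p/|\lambda_p|+s\,\delta_q/|\lambda_q|,$$

which stays in $V$, and let $s\to\infty$. To keep $z$ fixed, $h_{jp}$ must rise and $h_{jq}$ must fall, which the anchoring of node $j$ permits. In the limit node $l$ is anchored at $(q,p)$.

Choose a compact connected subset of $W\times(\mathbb R\times\overline M)^{m-2}$ containing both the current and the prescribed values of $z$ and of the other nodes. The corrections to $h_j$ needed to realise the points of this set are continuous and bounded. First add $s(\delta_p-\delta_q)$ to $h_j$ and subtract it from $h_l$, increasing $s$ from zero. Once $s$ is large, none of these corrections dislodges the strict extremes of $h_j$ from $p$ and $q$. By (3), they give a connected subset of $Z^{-1}(W)$. This subset lies in $U$ and contains the required point. □

### 6.4 Application

We first draw a conclusion that does not involve the cost.

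**Theorem 1.** Suppose $k\le1$, and let $W\subseteq\mathbb R^N$ be nonempty, open and connected. If $m\ge2$, then $Z$ maps every component of $\{\mathbf w\in\mathcal D:Z(\mathbf w)\in W\}$ onto $W$. If $m\ge3$, there is exactly one component.

**Proof.** If $k=0$, adjoin a new input in the affine hull and replace $W$ by $W\times\mathbb R$. We may thus assume $k=1$. By section 6.1, the components in question are the sets $U\cap\mathcal D$.

Fix $z^*\in W$. Apply lemma 4 and then lemma 5, prescribing zero weights for the other nodes. For $h=h_j$ or $h=h_l$, the function $\Pi_h(s)$ has the same infinite limit as $s\uparrow\min h$ and as $s\downarrow\max h$, because $\lambda_p\lambda_q>0$. Hence (4) holds for some $a<\min h$ and $b>\max h$ arbitrarily close to these extremes. Both nodes can thus be made finite by an arbitrarily small change that preserves $z^*$. This proves $z^*\in Z(U\cap\mathcal D)$. The case $W=\mathbb R^N$ shows that $Z$ is onto, so at least one component always exists.

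Now let $m\ge3$, and fix distinct $p,q$ with $\lambda_p\lambda_q>0$. By lemmas 4 and 5, $U$ contains a point at which some node $j\ne1$ is anchored. Apply lemma 5 three more times.

1. With $l\notin\{1,j\}$, prescribe $v_1=1$ and $y_1=\delta_p-\delta_q$.
2. With $(j,l)=(1,3)$, prescribe $v_2=1$.
3. With $(j,l)=(1,2)$, prescribe zero weights for all other nodes.

We arrive at a point with $Z=z^*$ and $v_1,v_2>0$, where node 1 is anchored at $(p,q)$, node 2 is anchored at $(q,p)$, and the other nodes are zero. The set of all such points is convex in the coordinates $(\phi,h_1,h_2)$. Every component meets it, so there is only one component. □

**Theorem 2.** Consider a task of deficiency at most one, an admissible cost $g$ with infimum $g_*$, and $m\ge2$ hidden nodes. Then the error $G=g\circ Z$ has no regional local minima. More precisely:

(a) If $g$ attains $g_*$, every point of $\mathcal D$ is joined by a non-ascending trajectory to a point with error $g_*$. Otherwise, non-ascending trajectories from every point reach errors arbitrarily close to $g_*$.

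(b) If $m\ge3$, the sets $\{G<c\}$ and $\{G\le c\}$ are connected for every $c>g_*$.

**Proof.** If $k=0$, adjoin an input in the affine hull and let the cost ignore it. So assume $k=1$.

We first show that from any $\mathbf w$ with $G(\mathbf w)>g_*$, a non-ascending trajectory reaches a smaller error. By admissibility, $r=\nabla g(Z(\mathbf w))\ne0$. If $v_1v_2\ne0$ and alternative (a) of lemma 3 holds, then $\mathbf w$ lies in the closure of $\{G<G(\mathbf w)\}$, and (O1) supplies a descending arc.

In every other case we can make some node $j$ idle without changing $z$. The set $M$ spans $\mathbb R^N$. Indeed, order the inputs along a generic direction. Then $\overline M$ contains all the corresponding $\pm1$ step vectors, and these span. We can therefore move $x_j$ along a segment to a point where $r\cdot y_j\ne0$. A small change of $v_j$ then reduces the error.

Next take $g_*=c_0<c_1<\dots<c_n<c_{n+1}=\infty$ such that (O3) applies to each interval $J=(c_l,c_{l+1})$. Suppose $G(\mathbf w)\in J$, and let $T$ be the component of $G^{-1}(J)$ containing $\mathbf w$. It is a product $J\times F_0$ with $F_0$ connected. By (O1) and (O2), non-ascending trajectories join $\mathbf w$ to all points of $T$ with smaller error.

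If $l=0$ and $g_*$ is not attained, this proves (a) for $\mathbf w$. Otherwise $c_l$ is a value of $g$. Theorem 1, with $W=\{g<c_{l+1}\}$, gives a path in $\{G<c_{l+1}\}$ from $\mathbf w$ to a point with error $c_l$. The first point $\mathbf w'$ of this path with error $c_l$ lies in the closure of $T$. By (O1), some definable arc in $T$ descends to $\mathbf w'$. We can join $\mathbf w$ to a sufficiently late point of that arc, and so reach $\mathbf w'$ by a non-ascending trajectory.

From any level $c_l>g_*$, the first part of the proof takes us lower. There are finitely many levels $c_l$, so (a) follows.

For (b), theorem 1 shows that $\{G<c\}$ is connected. By (a), each point with error $c$ is joined to that set within $\{G\le c\}$. □

## 7 Limits of the Result

The examples in this section use the cost $E$ and a linear output.

**Example 1** *Fewer nodes.* Take inputs $0,1,2$, targets $0,1,0.1$ and one hidden node. The output is increasing, decreasing or constant. The infima of the error over these three types are $0.2025$, $0.25$ and $0.303\ldots$ respectively. A decreasing output with error below $0.3$ cannot become increasing without passing through a constant, so it represents a regional local minimum. Thus theorem 2(a) needs two nodes.

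For XOR, a single node cannot make both outputs on one diagonal exceed both outputs on the other. With two nodes, therefore, $v_1\ne0$ throughout a low sublevel set, although both signs of $v_1$ occur there. Thus theorem 2(b) needs three nodes.

**Example 2** *Deficiency two.* In $\mathbb R^d$ take the inputs $i\delta_1$, $i=0,1,2,3$, with targets $-1,\ 0.1,\ -0.1,\ 1$. Add the inputs $\delta_2,\dots,\delta_d$ with target 0. There are $d+3$ patterns, and we take $m=2$.

Along the four collinear inputs, let $\Delta_1,\Delta_2,\Delta_3$ denote successive increments. For a single node with $x_i=\theta+ui$ they are $v\sinh u/(\cosh x_{i-1}\cosh x_i)$. They have a common sign, and $\Delta_1\Delta_3\le\Delta_2^2$ because $\cosh x_0\cosh x_3\ge\cosh x_1\cosh x_2$.

If $E<0.02$, the increments of $z$ are within $0.3$ of $(1.1,-0.2,1.1)$, so they satisfy $\Delta_1\Delta_3>\Delta_2^2$. Neither node can then be constant along the line. Each node is consequently increasing, or decreasing, throughout a component of $\{E<0.02\}$.

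Two steep increasing nodes, with $\phi=0$ and zero response to the extra inputs, approximate the outputs $(-1,0,0,1)$ and the error $0.01$. In their component $\Delta_2>0$, which forces $E>0.01$. Yet zero error is attainable. Take $x_{ji}=u_j(i-\tfrac32)$ on the line and $x_j=0$ on the extra inputs. For suitable $u_1,u_2$, the two nodes span all vectors $(-b,-a,a,b)$. So two hidden nodes have a regional local minimum at deficiency two, in every dimension.

One might still expect some width depending only on $k$ to suffice. This is false for $k=6$.

**Theorem 3.** For every $m\ge7$, there is a nonempty open set of tasks with $m+7$ inputs in general position in $\mathbb R^m$ on which the network with $m$ hidden nodes has a regional local minimum at finite weights.

**Proof.** Put $n=m-1$. We construct a residual vector whose correlation with the output of one hidden node has $m$ nondegenerate local maxima, all of value zero.

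**(i) A function of one variable.** For $0<s<1$, let $\zeta(s)>0$ solve $\operatorname{sech}^2\zeta=s$, and put $f(s)=\tanh\zeta(s)-s\zeta(s)$. Then $f'=-\zeta$ and $f''=1/(2s\sqrt{1-s})$. For positive parameters $\tau,a_i,c_i$ define

$$s_0(\xi)=1-\tau\xi,\quad \rho_0=-2\tau^{-3/2},\qquad s_i(\xi)=\tau(\xi+c_i),\quad\rho_i=2a_i/\tau\quad(1\le i\le n).$$

Let $\psi(\xi)=A+B\xi+\sum_{i=0}^n\rho_if(s_i(\xi))$. Its second derivative

$$\psi''(\xi)=\sum_{i=1}^n\frac{a_i}{(\xi+c_i)\sqrt{1-\tau(\xi+c_i)}}-\frac1{(1-\tau\xi)\sqrt\xi}$$

extends smoothly to $\tau=0$. We claim that the parameters can be chosen, with the $c_i$ distinct, so that $\psi=\psi'=0$ and $\psi''<0$ at $m$ distinct points $\xi_j$ near 1.

Apply $n$-point Gauss–Chebyshev quadrature to

$$\xi^{-1/2}=\frac1\pi\int_0^1\frac{dy}{(1+y(\xi-1))\sqrt{y(1-y)}} .$$

The rule has positive weights and distinct nodes in $(0,1)$. It is exact through degree $2n-1$ and underestimates the moment of degree $2n$. Expanding in $\xi-1$, we obtain positive $a_i$ and distinct positive $c_i$ for which, at $\tau=0$,

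$$\psi''(\xi)=-\kappa(\xi-1)^{2n}+O\bigl((\xi-1)^{2n+1}\bigr),\qquad\kappa>0.$$

Consider the $2n$ divided differences of $\psi$, of orders $2,\dots,2m-1$, on initial segments of the list $\xi_1,\xi_1,\dots,\xi_m,\xi_m$. They depend only on $\psi''$ and are smooth in all variables. They vanish when $\tau=0$ and all $\xi_j=1$. At that point their Jacobian in $(a_i,c_i)$ is invertible. This is because a nontrivial combination of the functions $(\xi+c_i)^{-1}$ and $(\xi+c_i)^{-2}$ has a nonzero numerator of degree below $2n$, and so cannot vanish to order $2n$.

By the implicit function theorem, these differences can be made to vanish for small $\tau>0$ and distinct $\xi_j$ near 1. Choose $A,B$ so that $\psi(\xi_1)=\psi'(\xi_1)=0$. Newton's formula then expresses $\psi$ as $\prod_j(\xi-\xi_j)^2$ times a divided difference of order $2m$, which is negative near 1. This proves the claim.

**(ii) A function of $n$ variables.** On the hyperplane $\sum_{i=0}^n\rho_is_i'\eta_i=B$, the expression

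$$H=A+B\xi+\sum_{i=0}^n\rho_i\bigl(\tanh\eta_i-s_i(\xi)\eta_i\bigr)$$

is independent of $\xi$. The point $\eta^j$ with entries $\zeta(s_i(\xi_j))$ lies on the hyperplane, since $\psi'(\xi_j)=0$. Taking $\xi=\xi_j$ shows that it is stationary, with value $\psi(\xi_j)=0$.

The Hessian of $-H$ there is the restriction of a diagonal form with entries $b_i=2\rho_is_i\sqrt{1-s_i}$. Only $b_0$ is negative, and $\sum_i(\rho_is_i')^2/b_i=\psi''(\xi_j)<0$. By lemma 1, $\eta^j$ is a nondegenerate local maximum.

Use $\eta=(\eta_1,\dots,\eta_n)$ as coordinates on the hyperplane, so that $\eta_0=b+\alpha\cdot\eta$ and

$$H(\eta)=A'+\beta\cdot\eta+\rho_0\tanh(b+\alpha\cdot\eta)+\sum_{i=1}^n\rho_i\tanh\eta_i$$

for some constants $A',b$ and vectors $\alpha,\beta$.

The $m\times m$ matrix $\Lambda$ with rows $(1,\tanh\eta^j_1,\dots,\tanh\eta^j_n)$ is invertible. Indeed $\tanh\eta_i^j=\sqrt{\tau(C_i-\xi_j)}$, where $C_i=1/\tau-c_i$. If $\Lambda$ were singular, Rolle's theorem would give a nontrivial combination of the $n$ functions $(C_i-\xi)^{-1/2}$ with $n$ zeros. But their successive Wronskians are nonzero multiples of Vandermonde determinants, so they form a Chebyshev system on $\xi<\min_i C_i$.

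**(iii) The inputs.** Write $T=\tanh$. The seven functions

$$1,\quad T,\quad T',\quad\sigma T',\quad T'',\quad\sigma T'',\quad\sigma^2T''$$

of $\sigma$ are linearly independent, as comparison of the orders of their infinitely many poles shows. Choose seven points $\sigma_l$ at which their evaluation matrix is invertible. Choose $r\in\mathbb R^7$ whose inner products with the seven evaluation vectors are $0,0,0,0,-1,0,-1$. Then $\sum_l r_l=0$, and

$$F_0(\theta,u)=\sum_lr_lT(\theta+u\sigma_l)$$

has a nondegenerate local maximum of value zero at $(0,1)$. Number the points so that $r_1\neq0$. Choose $r'\in\mathbb R^7$, depending linearly on $(A',\rho)$, with $\sum_l r'_l=-\sum_{i=0}^n\rho_i$ and $\sum_l r'_lT(\sigma_l)=A'$.

For small $\varepsilon>0$ take the following $m+7$ inputs in $\mathbb R\times\mathbb R^n$, with residual vector $R$.

| Input | Entry of $R$ |
|---|---|
| $\bigl(\sigma_1,\ \varepsilon\beta/(r_1T'(\sigma_1))\bigr)$ | $r_1+\varepsilon r_1'$ |
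| $(\sigma_l,0)$, $2\le l\le7$ | $r_l+\varepsilon r_l'$ |
| $(b,\alpha)$ | $\varepsilon\rho_0$ |
| $(0,\delta_i)$, $1\le i\le n$ | $\varepsilon\rho_i$ |

Then $R\cdot\mathbf 1=0$. For a node with bias $\theta$ and weights $(u,\eta)$,

$$F:=R\cdot y=F_0(\theta,u)+\varepsilon\widetilde H(\theta,u,\eta,\varepsilon),$$

where $\widetilde H$ is smooth and $\widetilde H(0,1,\eta,0)=H(\eta)$.

Apply the implicit function theorem to $\nabla_{\theta,u}F=0$, $\nabla_\eta\widetilde H=0$. It gives stationary points of $F$ at $(0,1,\eta^j)+O(\varepsilon)$. Their Hessians have diagonal blocks $-\mathrm{Id}+O(\varepsilon)$ and $\varepsilon\nabla^2H(\eta^j)+O(\varepsilon^2)$, and off-diagonal blocks $O(\varepsilon)$. They are therefore negative definite for small $\varepsilon>0$.

The $m$ stationary values, divided by $\varepsilon$, extend smoothly to $\varepsilon=0$ and vanish there. Vary $(A',\rho_1,\dots,\rho_n)$ with $b,\alpha,\beta,\rho_0$ fixed. At $\varepsilon=0$ the Jacobian of these values is $\Lambda$. A small adjustment of the parameters therefore makes all $m$ values exactly zero.

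Let $y_1,\dots,y_m$ be the hidden outputs at these maxima. Together with $\mathbf 1$ they are linearly independent for small $\varepsilon$. It suffices to check this at $\varepsilon=0$. There, a relation $\mu_0\mathbf 1+\sum_j\mu_jy_j=0$ gives $\mu_0=\sum_{j\ge1}\mu_j=0$ on the first seven patterns, and the invertibility of $\Lambda$ then gives $\mu_j=0$ for all $j$.

**(iv) The targets.** Let $\mathbf w$ have these $m$ hidden nodes, with $v_j=1$ and $\phi=0$. Put $t=Z(\mathbf w)+R$. Since $R\cdot\mathbf 1=0$, and $F$ and $\nabla F$ vanish at each node, $\mathbf w$ is stationary. For a variation $\dot{\mathbf w}$ whose components in the hidden weights are $\nu_1,\dots,\nu_m$, the Hessian of $E$ is

$$|DZ\,\dot{\mathbf w}|^2-\sum_j\nabla^2F_j(\nu_j,\nu_j),$$

where $\nabla^2F_j$ is the Hessian of $F$ at node $j$. This is non-negative. It vanishes only if every $\nu_j=0$ and $\dot\phi\mathbf 1+\sum_j\dot v_jy_j=0$, that is, only if $\dot{\mathbf w}=0$.

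Thus $\mathbf w$ is a nondegenerate minimum with positive error, and no non-ascending trajectory leaves it. Such a minimum persists for all nearby tasks, including an open set of tasks in general position.

For these tasks the infimum of the error is zero. The space $V$ has codimension six and $M$ spans $\mathbb R^N$, so six nodes can span a complement of $V$. A seventh approximates any $x\in V$ by $s^{-1}\tanh(sx)$ with $s$ small. □

## 8 Discussion

The absence of local minima in XOR does not depend on its symmetry, its binary targets or its small size. Theorem 1 does not mention targets at all. The curvature lemma takes the place of a catalogue of stationary points, and the saturated states that appear to trap learning are the ones from which the absorption lemma gives complete freedom of movement.

Theorem 2 asserts that escape trajectories exist. Like Hamey's theorem, it does not assert that gradient descent follows them, and they may cross plateaus or pass through large weights.

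Theorem 3 shows that a high input dimension is not enough by itself. At deficiency six, networks with $N-7$ hidden nodes can still be trapped. For deficiencies two to five, we have not determined whether some fixed number of hidden nodes suffices.

## 9 Conclusion

Two sigmoidal hidden nodes exclude regional local minima on every task whose inputs satisfy at most one affine relation, whatever the targets and the number of patterns. Three hidden nodes connect all sublevel sets above the optimal error. Both widths are the least possible, the two-node result fails with two relations, and no fixed width suffices with six.
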